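\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Send}{\textsc{Send}}

\begin{document}
\title{Polynomial-Time Interactive Synchronization From Random Deletions With $o(\sqrt n)$ Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice holds a uniformly random $n$-bit file $X$. Bob holds a copy $Y$ from which each bit was deleted independently with a known, fixed, rational probability $\beta$. The interactive protocol of Ni, Tauz, Gabrys and Dolecek restores Bob's copy with at most $28.5\,n\beta\log\frac1\beta$ bits on average. For every such $\beta\in(0,1)$ and every constant $c$, we give a polynomial-time protocol with public randomness and polynomially small error probability that exchanges at most $H(X|Y)+n^{1/2-c/\log\log n}$ bits on average for large $n$, counting both directions. In time $n^{O(\log n)}$, the excess over $H(X|Y)$ falls to $n^{0.48}$. We also prove that every one-way protocol with error probability at most $n^{-2}$ has excess $\Omega(\sqrt{n\log n})$, whatever its running time.
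\end{abstract}

\section{Introduction}

Storage systems often need to repair one copy of a file from another without retransmitting it. Deletions make this difficult, because one missing bit shifts everything after it. We study how closely an efficient protocol can approach the least possible communication when deletions occur at a constant rate.

Levenshtein showed how to correct a single deletion \cite{lev}. Venkataramanan \emph{et al.}\ used interaction to split a file into pieces with one deletion each \cite{vsr}. Yazdi and Dolecek extended this approach to a deletion rate $\beta$, with a bound of $109\,n\beta\log\frac1\beta$ bits \cite{yd}. Ni \emph{et al.}\ lowered the coefficient to $28.5$ through multi-deletion codes and a sharper analysis \cite{ni}. For $k$ worst-case edits, Haeupler gave a randomized one-way protocol with $O(k\log\frac nk)$ bits \cite{hae}. In the random model, the optimal rate is that of the conditional entropy $H(X|Y)$ \cite{mrt}. We call the expected communication in excess of $H(X|Y)$ the \emph{redundancy}.

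Efficient codes can approach limits of this kind. Polar codes attain the information rate of the deletion channel \cite{tpfv}. On memoryless channels, polar codes with large random kernels come within $n^{1/2+\epsilon}$ bits of capacity \cite{gry,wd}. A one-way scheme cannot do much better, since the sender must allow for fluctuations of order $\sqrt n$ in the noise. For memoryless sources, incremental hashing with acknowledgments avoids this loss \cite{tvw}, but its decoder examines exponentially many candidates.

Our goal is redundancy $o(\sqrt n)$ in polynomial time, with every feedback bit counted. We know of no earlier protocol that achieves this, even when $Y$ is the output of a binary symmetric channel. There are three contributions.

\begin{itemize}
\item \textbf{Reduction to Independent Bits:} For every $\beta<1$, we divide the file into $O(\log^2n)$ columns. Given $Y$ and the earlier columns, the bits of a column are independent up to a polynomially small error.
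\item \textbf{Overlapped Hashing:} Recursive hashing of independent bits naturally stops at the exponent $1/2$. We show that consecutive steps of the recursion can be overlapped, and that this lowers the exponent.
\item \textbf{Separation From One-Way Protocols:} We prove that one-way protocols with error probability $n^{-2}$ need redundancy $\Omega(\sqrt{n\log n})$.
\end{itemize}

Together, the first two replace the bound $28.5\,n\beta\log\frac1\beta$ by $H(X|Y)+n^{1/2-c/\log\log n}$, for any constant $c$.

Several ingredients come from earlier work. Pivots are from \cite{yd}, and decoding by columns is used for channels with memory in \cite{lc,gns}. Recursive hashing is a form of source polarization \cite{ari} with random kernels \cite{gry,wd}. Jeong and Pernice proved that uniform inputs have a positive information rate for every $\beta<1$ \cite{jp}; we include a short proof of the version we need. We also use path switching \cite{km}, a skewed schedule like those used to parallelize loops \cite{lam}, and a truncated expansion similar in spirit to stabilizer-rank simulation \cite{bg}.

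Section~\ref{sec:bg} fixes the model, Section~\ref{sec:alg} gives the protocol, and Section~\ref{sec:an} states and discusses the results. The proofs are in the Appendix.

\section{Background}\label{sec:bg}

Alice's file $X$ is uniform on $\{0,1\}^n$. Bob's file $Y$ is obtained by deleting each bit independently with probability $\beta$. Both parties know $n$ and the fixed rational number $\beta\in(0,1)$, and we put $\alpha=1-\beta$. They share random coins and exchange self-delimiting messages over a noiseless link. The cost is the total length of all messages, and an error occurs if Bob's output differs from $X$. A protocol is \emph{one-way} if only Alice speaks. Logarithms are binary, and $h$ is the binary entropy function.

By Fano's inequality, any protocol with error probability $\epsilon$ has expected cost at least
\begin{equation}\label{eq:fano}
H(X|Y)-1-\epsilon n.
\end{equation}

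The protocols of \cite{yd,ni} send short substrings called pivots, match them in $Y$, repair the sections between them, and then correct the remaining errors. Their analysis charges order $n\beta\log\frac1\beta$ bits to each of the three phases. We also use pivots, but Bob never commits to a match. He keeps a posterior distribution, and the pivots themselves are compressed against it.

\section{Improved Synchronization Algorithm}\label{sec:alg}

The protocol has three modules. The Decoupling Module turns the file into \emph{batches}. A batch is a list of $N\le n$ bits held by Alice, together with a product law $p$ for these bits held by Bob. The Hashing Module and the Overlap Module form a recursive procedure \Send, which delivers a batch to Bob.

An integer parameter $A$ trades time for communication. For a large constant $C_0$, set
\begin{gather*}
\Lambda=\lceil C_0\log n\rceil,\qquad K=A\Lambda,\qquad R=\lceil\log^2A\rceil,\\
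\Delta=\lceil\sqrt{K\Lambda}\,\rceil,\qquad D=6\Delta.
\end{gather*}
Bob rounds the probabilities of individual bits to multiples of $2^{-K}$, and he evaluates other real numbers to $O(K)$ binary places. All tolerances below leave room for this rounding.

\subsection{The Decoupling Module}

Let $L=C_\beta\Lambda$, where the integer $C_\beta$ is given by Lemma~\ref{lem:meet}. Divide $X$ into segments $1,\dots,2^J$ with lengths between $L$ and $2L$. For $0\le k\le2^{J-1}$, \emph{pivot} $k$ consists of segments $2k$ and $2k+1$, and its \emph{cut} is the boundary between them. The first and last pivots have only one segment, and their cuts are $0$ and $n$. Alice sends these two pivots directly.

For $d=2^{J-2},\dots,2,1$ in turn, consider the pivots whose index is an odd multiple of $d$. Their first bits form a \emph{column}, their second bits form the next column, and so on. There are at most $4LJ=O(\log^2n)$ columns.

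For each bit of the current column, Bob computes its posterior given $Y$ and all bits delivered before that column. He takes $p$ to be the product of these posteriors, and the parties call \Send.

\subsection{The Hashing Module}

A bit that equals one with probability $q$ has \emph{bias} $b=|1-2q|$. Define
\[
\sigma^0=\sqrt{1-b},\qquad \sigma^1=b^{3/2},\qquad \sigma=\min(\sigma^0,\sigma^1).
\]
Thus $\sigma^0$ is small for a nearly known bit, and $\sigma^1$ is small for a nearly uniform bit. We call $\sigma$ the \emph{softness} of the bit. The softness of a list is the sum over its bits. For a batch, put
\[
v=\min\Big(\sum_i\sigma_i^0,\ \sum_i\sigma_i^1\Big),\qquad u=\sum_i\sigma_i+\frac vK.
\]
Then $v/K\le u\le2v\le2N$.

A \emph{hash bit} of a binary vector is its value under a fresh, public, uniformly random linear form over $\mathbb F_2$. Given a product law of softness at most $C_1K$, where $C_1$ is a large absolute constant, Bob can estimate the conditional law of one linear form given the values of others (Lemma~\ref{lem:est}). We call this routine the \emph{estimator}. If the softness bound fails, it returns $1/2$. To \emph{decode} a vector from hash bits, Bob applies the estimator to each coordinate and takes the likelier value.

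\emph{Base case: $u\le K^4$.} Bob divides the batch into $O(K^3)$ intervals of softness at most $2K$. He announces their endpoints and their entropies, rounded up. For an interval of entropy $H$, Alice sends $\lceil H\rceil+2K$ hash bits, and Bob decodes it.

\emph{Recursive case: $u>K^4$.} Bob announces powers of two $B$, $W$, $M$ that are within a factor of two of
\[
u/K,\qquad \sqrt{Kv/u},\qquad \sqrt{KW},
\]
respectively. He also announces the integer $\bar k$ nearest to $H(p)/B$. The public coins partition the batch uniformly into $B$ \emph{bins} whose sizes differ by at most one. Each bin $\ell$ receives an independent uniform delay $d_\ell\in\{0,\dots,W-1\}$.

Hash bit number $k\ge1$ of bin $\ell$ is placed in \emph{row} $j=k+d_\ell-\bar k$. The rows $j\le W\Lambda$ are delivered in increasing order, as follows.
\begin{itemize}
\item Rows with $j<-W\Lambda$ are sent directly.
\item Each \emph{outer} row, with $RW<|j|\le W\Lambda$, is a batch for a recursive call. Bob obtains its product law by applying the estimator to each bin, given the earlier rows.
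\item The \emph{central} rows, with $|j|\le RW$, are delivered by the Overlap Module.
\end{itemize}
After the last row, Bob decodes every bin.

\subsection{The Overlap Module}

Put $m=M^2$. The public coins partition the bins uniformly into $G=B/m$ \emph{groups} of size $m$. Here $G$ is an integer for large $n$, since $B>K^3/2$ and $m=O(K^2)$ are powers of two.

Let $x_{g,j}$ be the $m$ bits of group $g$ in the central row $j$. A bin that has no bit in this row contributes the constant $0$. Given the public coins and the earlier rows, these $m$ bits are independent under $p$. Let $H_{g,j}$ be the entropy of their conditional law. This is a random variable; let $\bar H_j$ be its mean given only the partition into bins.

Bob estimates $\bar H_j$ from $n$ simulations. In each he picks a random bin and draws fresh contents, hash forms and a delay for it. He then records $m$ times the entropy of the estimator's output for row $j$. He announces the integer $c_j$ nearest to the average.

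Alice computes $m+\Lambda$ hash bits of every $x_{g,j}$. The \emph{cell} $(j,i)$ consists of hash bit number $c_j+i$ from each group, where $1\le c_j+i\le m+\Lambda$. It is scheduled at time
\[
t=Dj+i.
\]
At each time, the scheduled cells with $|i|\le RM$ are merged into one batch. Every other cell is a batch by itself. These batches are delivered by recursive calls, in order of time.

Bob decodes the rows of each group in order. Once he has the rows before $j$, the estimator gives him a product law for $x_{g,j}$, with some entropy $\hat H$. He decodes $x_{g,j}$ from its first $\min(\lceil\hat H\rceil+2\Delta,\,m+\Lambda)$ hash bits as soon as they have arrived.

It remains to give Bob's law for a hash bit of $x_{g,j}$ scheduled at time $t$. If he had the earlier rows of group $g$ before time $t$, he applies the estimator, given the preceding hash bits of $x_{g,j}$. Otherwise he treats the bit as uniform.

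\section{Analysis and Discussion}\label{sec:an}

Our main result bounds the cost of the whole protocol.

\begin{theorem}\label{thm:main}
There is an absolute constant $A_0$ with the following property. Fix a rational $\beta\in(0,1)$ and $\kappa\ge2$. For a suitable $C_0$, all sufficiently large $n$, and every integer $A$ with $A_0\le A\le2\log n$, the public-coin protocol above runs in time $n^{O(A)}$ and has error probability at most $n^{-\kappa}$. Its expected cost is at most
\[
H(X|Y)+n^{\frac12-\frac{\log A}{50\log\log n}}.
\]
\end{theorem}

A constant $A\ge\max(A_0,2^{50c})$ gives polynomial time and redundancy at most $n^{1/2-c/\log\log n}$. This is eventually smaller than $\sqrt n$ divided by any power of $\log n$. The choice $A=\lceil\log n\rceil$ gives redundancy at most $n^{0.48}$ in time $n^{O(\log n)}$.

The bound that we improve is the following.

\begin{theorem}[Theorem 1 of \cite{ni}]
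With segment multiplier $s>0$, delimiter coefficient $c>0$, and codes of efficiency $a\ge1$ for up to $w$ deletions, the protocol of \cite{ni} has expected cost at most
\[
2\frac{s+1}{s}\Big(\frac{2^w}{2^w-1}c+a+2\Big)n\beta\log\frac1\beta.
\]
\end{theorem}

This coefficient always exceeds $6$, and it is $28.5$ for the parameters used in \cite{ni}. On the other hand, $X$ is determined by $Y$, the deletion pattern and the deleted bits, so $H(X|Y)\le n(h(\beta)+\beta)$. The coefficient in Theorem~\ref{thm:main} therefore tends to at most $1$ as $\beta\to0$. By \eqref{eq:fano}, no protocol with the same error probability can save more than $o(\sqrt n)$ further bits, for any fixed $\beta$.

Interaction is necessary for this conclusion.

\begin{theorem}\label{thm:oneway}
Fix $\beta\in(0,1)$. Every one-way protocol with error probability at most $n^{-2}$ has expected cost at least $H(X|Y)+\Omega(\sqrt{n\log n})$. This holds even with public coins, variable-length messages and unlimited computation.
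\end{theorem}

The source of the gain can be described informally. Hashing replaces a batch of size $v$ by about $W$ relevant rows of size $v/W^2$. The sum of the square roots of the batch sizes is unchanged, which explains the exponent $1/2$.

However, the hash bits of a bin pass from nearly uniform to nearly known only $O(1)$ times on average. Consecutive rows are therefore strongly correlated. When $W$ is of order $K$, the deviation $H_{g,j}-\bar H_j$ can be of order $K$, yet it changes by at most $\Delta\approx K/\sqrt A$ from one row to the next. About $\sqrt A$ rows can thus be in progress together. Merging their cells reduces the sum of square roots by a factor of about $A^{1/4}$ at each level of the recursion.

The coins can be fixed once and for all. For each coin string, the expected cost minus \eqref{eq:fano} is nonnegative. Apply Markov's inequality to this difference and to the error probability. At least half of the strings then give a deterministic protocol whose redundancy and error probability are within constant factors of the bounds in Theorem~\ref{thm:main}.

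The result is asymptotic. The constant $A_0$, and hence the degree of the polynomial running time, is very large. We report no experiments and claim no advantage over \cite{ni} at practical file lengths.

\section*{Conclusion}

With public coins and interaction, a uniformly random file can be recovered from independent deletions in polynomial time with $H(X|Y)+o(\sqrt n)$ expected bits and error probability $n^{-2}$. No one-way protocol can do so. We leave open whether polynomial time allows redundancy $n^{1/2-\epsilon}$ for a fixed $\epsilon>0$. We also do not determine the optimal redundancy of interactive protocols.

\appendix

Appendix~\ref{app:main} derives Theorem~\ref{thm:main} from three statements about the modules. Appendix~\ref{app:dec} proves the first of them. Appendix~\ref{app:tools} provides tools for the other two, which are proved in Appendices~\ref{app:acc} and~\ref{app:con}. Appendix~\ref{app:low} proves Theorem~\ref{thm:oneway}.

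Throughout, $n$ is large, and $\lesssim$ and $\asymp$ hide absolute constants. A nonnegative quantity is \emph{negligible} if its expectation is at most $n^{O(1)}2^{-\Omega(\Lambda)}$, again with absolute constants. This property is preserved by sums of $n^{O(1)}$ terms and by powers in $[1/5,1]$. We choose $C_0$ last, so that the final negligible terms are below $n^{-\kappa}$.

Suppose that two laws on $n^{O(1)}$ bits are at total variation distance $\epsilon$. Their entropies then differ by at most $n^{O(1)}\epsilon+h(\epsilon)$. Hence a negligible distance gives a negligible difference in entropy.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define
\[
\eta=\frac{\log A}{20\log K},\qquad \gamma=\frac12-\eta,\qquad \Psi(p)=v^{\gamma-1/4}u^{1/4}.
\]
Then $\gamma-\frac14\ge\frac15$, $K^{4\eta}=A^{1/5}$, and $\Psi(p)\le2N^\gamma$. In the recursive case, $\Psi(p)\ge1$.

Consider the recursive case with input $x\sim p$. Let $Z$ list the bits that are sent directly or passed to subcalls. Fix the coins of this call, including those for Bob's simulations, and let $P$ be the law of $Z$.

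Define a second law $Q$ for $Z$ as follows. The directly sent bits are independent and uniform. Each batch is then drawn from the product law that Bob assigns to it, given the preceding bits.

\begin{theorem}\label{thm:dec}
For each column, its law given $Y$ and all earlier bits is at negligible distance from the product of its marginals. These marginals are computable in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:acc}
Let $x\sim p$. In the base case, the error probability is negligible and the cost is at most $H(p)+C_2K^4$, for an absolute constant $C_2$. In the recursive case, $\|P-Q\|_1$ is negligible, and so is the probability that Bob decodes $x$ incorrectly from $Z$.
\end{theorem}

\begin{theorem}\label{thm:con}
Let $A\ge A_0$ and $Z\sim Q$. The laws $p'$ passed to the subcalls satisfy $\E\sum_{p'}\Psi(p')\le\Psi(p)/2$.
\end{theorem}

\begin{corollary}\label{cor:send}
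On input $x\sim p$ of length $1\le N\le n$, \Send\ takes time $n^{O(A)}$ and has negligible error probability. Its expected cost is at most $H(p)+O(K^9N^\gamma)$.
\end{corollary}

\begin{proof}
The choice of parameters gives
\begin{equation}\label{eq:par}
\begin{gathered}
\sqrt K\lesssim W\lesssim M\lesssim K,\qquad m\asymp KW,\\
v\asymp BW^2,\qquad u/v\asymp K/W^2.
\end{gathered}
\end{equation}
The number of subcalls is at most
\[
2W\Lambda+(2RW+1)(m+\Lambda)\le K^4.
\]
Each has at most $B\le4N/K$ bits, since $G(2RW+1)\le B$. The recursion therefore has depth at most $\log n/\log(K/4)$ and at most $n^5$ calls.

These bounds hold even after an error, because the structure of each call is determined by Bob's announcements and the coins. Each call takes time $2^{O(K)}$ apart from its subcalls. This proves the time bound and shows that the cost is always $n^{O(1)}$.

Imagine that Bob is told the true batch after each subcall. This changes nothing until a subcall fails. By Theorem~\ref{thm:acc}, replacing $P$ by $Q$ has a negligible effect on probabilities and on the expected cost. Under $Q$, the input to each subcall has exactly the law that Bob assigns to it.

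The error probability of a call is thus at most a negligible term plus $K^4$ times the worst error probability of a subcall. By the depth bound, it is negligible. The imagined corrections then also have a negligible effect on the expected cost.

We now show by induction on $N$ that the expected cost is at most $H(p)+C_2K^4+K^9\Psi(p)$. Theorem~\ref{thm:acc} covers the base case.

In the recursive case, the number of directly sent bits plus $\E_Q\sum H(p')$ equals $H(Q)$, by the chain rule. Also, $H(Q)$ differs negligibly from $H(P)\le H(p)$. Bob's announcements take $O(RW\log n)$ bits. By induction and Theorem~\ref{thm:con}, the expected cost is at most
\[
H(p)+O(K^8)+\tfrac12K^9\Psi(p).
\]
Since $\Psi(p)\ge1$, the induction is complete.
\end{proof}

By Theorem~\ref{thm:dec}, Corollary~\ref{cor:send} applies to each column with negligible additional error and cost. The conditional entropies of the columns sum to at most $H(X|Y)$. The total expected cost is therefore at most
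\[
H(X|Y)+4L+O(LJK^9n^{1/2-\eta}).
\]
Since $K=O(\log^2n)$, we have $\eta\ge\log A/(41\log\log n)$ for large $n$. Replacing $41$ by $50$ absorbs all powers of $\log n$. This proves Theorem~\ref{thm:main}.

\subsection{Analysis of Module I}\label{app:dec}

Let $T_i$ be the number of surviving bits among the first $i$. Fix a set $\mathcal R$ of known positions, and put $\mathcal F=(Y,X_{\mathcal R})$. A \emph{path} is a sequence $\pi_a,\dots,\pi_b$ in $\{0,\dots,|Y|\}$ with increments $0$ or $1$. Its weight $w(\pi)$ is the product over $a<i\le b$ of
\[
\begin{cases}
\beta,&\pi_i=\pi_{i-1},\\
\alpha,&\pi_i>\pi_{i-1},\ i\notin\mathcal R,\\
2\alpha\,\mathbf 1[X_i=Y_{\pi_i}],&\pi_i>\pi_{i-1},\ i\in\mathcal R.
\end{cases}
\]

For a path with $\pi_0=0$ and $\pi_n=|Y|$, the joint probability of the observed $\mathcal F$ and of $T=\pi$ is $2^{-|\mathcal R|-|Y|}w(\pi)$. The posterior of $T$ is thus proportional to $w$. Given $T$ and $\mathcal F$, an unknown bit $X_i$ equals $Y_{T_i}$ if it survives, and is otherwise independent and uniform. The forward--backward algorithm therefore computes all marginals exactly in polynomial time.

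For an interval $(a,a+r]\subseteq\mathcal R$, let $\Gamma(y,y')$ be the total weight of paths with $\pi_a=y$ and $\pi_{a+r}=y'$. Write $\Gamma_r=\Gamma(T_a,T_{a+r})$.

\begin{lemma}\label{lem:pos}
There are $r_0$ and $\delta>0$, depending only on $\beta$, such that $\Pr(\Gamma_r<2^{\delta r})\le2^{-\delta r}$ whenever $r_0$ divides $r$. Moreover, $I(X;Y)=\Omega(n)$.
\end{lemma}

\begin{proof}
Let $X'$ and $Y'$ be the input and output of the interval, and take $a=0$. Then $\Gamma_r=2^{|Y'|}\Pr(Y'|X')$. Since $Y'$ is uniform given its length,
\begin{equation}\label{eq:gam}
\E\log\Gamma_r=I(X';Y')-H(|Y'|).
\end{equation}

Fix $i\le r$. Let $V$ be the sum of $(-1)^{Y'_j}$ over the indices $1\le j\le|Y'|$ within $\sqrt r$ of $1+\alpha(i-1)$. Then $\E V^2\le3\sqrt r$. The expectation $\E[(-1)^{X'_i}V]$ is the probability that bit $i$ survives and lands at one of these indices. By Chebyshev's inequality, this is at least $3\alpha/4$.

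The Cauchy--Schwarz and Pinsker inequalities now give
\[
I(X'_i;Y')\ge\frac1{2\ln2}\cdot\frac{(3\alpha/4)^2}{3\sqrt r}\ge\frac{\alpha^2}{8\sqrt r}.
\]
The input bits are independent, so $I(X';Y')\ge\alpha^2\sqrt r/8$. As $H(|Y'|)\le\log(r+1)$, the quantity \eqref{eq:gam} is positive for some $r=r_0$.

Restrict to paths that agree with $T$ every $r_0$ steps. This bounds $\log\Gamma_r$ below by a sum of $r/r_0$ independent copies of $\log\Gamma_{r_0}$, which is bounded and has positive mean. Hoeffding's inequality gives the first claim. For $r=n$, the same restriction leaves one shorter piece with a bounded contribution. The second claim then follows from \eqref{eq:gam}.
\end{proof}

\begin{lemma}\label{lem:meet}
Let $C_\beta=r_0\lceil1/\delta\rceil$ and $(a,a+L]\subseteq\mathcal R$. Given $\mathcal F$, draw $T'$ from the posterior, independently of $T$. Except with probability $(n+2)2^{-\Lambda}$, we have $T_i=T'_i$ for some $i\in[a,a+L]$.
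\end{lemma}

\begin{proof}
Let $U$ be the total weight of paths on $[a,a+L]$ that never meet $T$. Condition on the deletion pattern, and let $\phi(j)$ be the position of the $j$th survivor.

For such a path, $\pi_i-T_i$ changes by at most one per step, so it has constant sign. Hence either $\phi(\pi_i)>i$ at every step where $\pi$ advances, or $\phi(\pi_i)<i$ at every such step. The equations $X_i=X_{\phi(\pi_i)}$ are therefore triangular and linearly independent.

If there are $k$ advances, these equations hold with probability $2^{-k}$. Thus $\E w(\pi)=\alpha^k\beta^{L-k}$. Summing over paths and starting points gives $\E U\le n+1$.

Given $\mathcal F$, $T$ and $(T'_a,T'_{a+L})$, the probability that the paths do not meet is at most $U/\Gamma(T'_a,T'_{a+L})$. The denominator has the same unconditional law as $\Gamma_L$. By Lemma~\ref{lem:pos}, the overall probability is at most $2^{-\delta L}(1+\E U)$.
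\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Consider a column at stage $d$, and let $\mathcal R$ contain all earlier positions. The cuts of the pivots with index divisible by $2d$ divide the file into sections. A section $(a,b]$ contains at most one position $i$ of the column, and its first and last $L$ positions are known.

Given $\mathcal F$ and the values of $T$ at these cuts, the sections are independent. The column then has a product law, with probabilities $q_i(T_a,T_b)$.

Condition on $\mathcal F$ and on the values of $T$ and $T'$ at $a$ and $b$. Suppose that the paths meet in both $[a,a+L]$ and $[b-L,b]$. Exchange their parts between their first and last meetings in $[a,b]$. This involution preserves the endpoints and the product of the weights, and it exchanges step $i$ of the two paths. Therefore
\[
|q_i(T_a,T_b)-q_i(T'_a,T'_b)|
\]
is at most the conditional probability that one of the two meetings fails.

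The mean of $q_i(T'_a,T'_b)$ given $\mathcal F$ is $\Pr(X_i=1|\mathcal F)$. By Lemma~\ref{lem:meet},
\[
\E\,|q_i(T_a,T_b)-\Pr(X_i=1|\mathcal F)|\le2(n+2)2^{-\Lambda}.
\]
The total variation distance between product laws is at most the sum of the distances between their factors. Summing over the column and averaging over the values at the cuts proves the theorem.
\end{proof}

\subsection{Tools for Modules II and III}\label{app:tools}

The first lemma supplies the estimator.

\begin{lemma}\label{lem:est}
Let $\hat p$ be a product law on at most $n$ bits, of softness at most $C_1K$. Let $f_1,\dots,f_k$ be linear forms, with $k\le n^{O(1)}$. Given $\hat p$, the forms, and the values of the first $k-1$ forms at $x$, one can estimate the conditional probability of $f_k(x)=1$ in time $2^{O(K)}$. If $x\sim p$, the expected absolute error is $O(\|p-\hat p\|_1+2^{-K})$.
\end{lemma}

\begin{proof}
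Let $E$ be the set of coordinates with $\sigma=\sigma^1$, and let $F$ be the rest. For $i\in F$, let $r_i=(1-b_i)/2$ be the probability of the less likely value. Write $r_S$ and $b_S$ for products over a set $S$. The softness bound gives
\[
\sum_{S\subseteq F}r_S^{1/2}\le e^{C_1K},\qquad \sum_{S\subseteq E}b_S^{3/2}\le e^{C_1K}.
\]

On $F$, keep the outcomes whose set $S$ of less likely values has $r_S\ge\epsilon$. There are at most $e^{C_1K}\epsilon^{-1/2}$ of them, and the discarded mass is at most $e^{C_1K}\epsilon^{1/2}$.

On $E$, the density relative to the uniform law has Fourier coefficients $\pm b_S$. Keep those with $b_S\ge\epsilon$. There are at most $e^{C_1K}\epsilon^{-3/2}$ of them. By Cauchy--Schwarz and Parseval's identity, the $\ell_1$ error in the law is at most $(e^{C_1K}\epsilon^{1/2})^{1/2}$.

Both retained families are closed under taking subsets, so they can be listed in time polynomial in their size and $n$. Take $\epsilon=2^{-CK}$ for a large constant $C$. The product of the two approximations is a signed function $\tilde p$ with $\|\tilde p-\hat p\|_1\le2^{-K}$. It has $2^{O(K)}$ terms, each a multiple of a point mass on $F$ times a character on $E$. Gaussian elimination sums such a term over any affine subspace.

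Let $U$ be the subspace specified by the observed values, and let $U_1$ be its part with $f_k=1$. Output $\tilde p(U_1)/\tilde p(U)$, clipped to $[0,1]$ and rounded, or $1/2$ if $\tilde p(U)\le0$.

Put $e_U=\sum_{x\in U}|\tilde p(x)-p(x)|$. Before rounding, the error is at most $4e_U/p(U)$. This is a direct calculation if $e_U\le p(U)/2$, and is trivial otherwise. Averaging with weights $p(U)$ proves the lemma.
\end{proof}

Next, put $\psi(y)=y^2e^{|y|/4}$.

\begin{lemma}\label{lem:tail}
Let $\xi_1,\dots,\xi_N$ be independent. Let $\Sigma$ be their sum over an independent, uniformly random subset of size $r$. If $V\ge1$ and $V\ge\frac rN\sum_i\E\psi(\xi_i)$, then
\[
\Pr(|\Sigma-\E\Sigma|\ge y)\le2e^{-\Omega(\min(y^2/V,\,y))}\lesssim e^{-\Omega(y/\sqrt V)}.
\]
\end{lemma}

\begin{proof}
For $|\theta|\le1/4$, we have $e^{\theta y}\le1+\theta y+\theta^2\psi(y)$. Maclaurin's inequality gives
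\[
\E e^{\theta\Sigma}\le\Big(\frac1N\sum_i\E e^{\theta\xi_i}\Big)^r\le e^{\theta\E\Sigma+\theta^2V}.
\]
Apply Markov's inequality with $\theta=\pm\min(y/(2V),1/4)$.
\end{proof}

For $|y|\le1$, we use $\psi(y)\le2|y|$. We also apply the lemma to the \emph{surprisal} $\iota$ of a bit, which is minus the logarithm of the probability of its realized value. It satisfies
\begin{equation}\label{eq:psi}
\E\psi(\iota-\chi)\lesssim\sigma^\chi\qquad(\chi=0,1).
\end{equation}
Indeed, put $r=(1-b)/2$. For $\chi=0$, the two outcomes contribute $O(r^2)$ and $O(r^{0.6}\log^2\frac1r)$. For $\chi=1$, the expectation is always bounded, and it is $O(b^2)$ when $b\le1/2$.

The last lemma says that a sequence of hash bits has bounded expected total softness, for any source.

\begin{lemma}\label{lem:hash}
Let $x$ have any law $p$ on binary vectors of a fixed length, and put $\tau=-\log p(x)$. Let $\mu_k$ be the posterior probability of $x$ after $k$ hash bits. Let $b_k$, $\sigma_k$ and $h_k$ be the bias, softness and entropy of hash bit $k$, given the forms and the earlier hash bits. Put $h_0=0$. Then
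\begin{equation}\label{eq:sum}
\sum_{k\ge1}\E\sigma_k\lesssim1,\qquad \sum_{k\ge1}\E|h_k-h_{k-1}|\lesssim1.
\end{equation}
For all $k\ge1$ and $y\ge0$,
\begin{gather}
\tfrac12\E(1-b_k)\le\E(1-\mu_{k-1})\le\Pr(\tau>k-y)+2^{1-y},\label{eq:hi}\\
\E b_k^2\le\Pr(\tau<k+y)+2^{-y}.\label{eq:lo}
\end{gather}
\end{lemma}

\begin{proof}
Let $\rho_k=1/\mu_k-1$. This is the prior mass of the false candidates that remain, divided by $p(x)$. It is nonincreasing. Given $x$ and the first $k$ forms, the mean of $\rho_{k+1}$ is $\rho_k/2$. Hence $\rho_{k+1}\le3\rho_k/4$ with conditional probability at least $1/3$.

The expected time spent in each interval $((3/4)^{l+1},(3/4)^l]$, $l\in\mathbb Z$, is therefore at most $3$. Put $\omega_k=\min(\mu_k,1-\mu_k)$. Since $\omega_k\le\min(\rho_k,1/\rho_k)$, summing over $l$ gives
\begin{equation}\label{eq:om}
\sum_{k\ge0}\E\sqrt{\omega_k}\lesssim1.
\end{equation}

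Let $\chi_k=\mathbf 1[\mu_{k-1}<1/2]$. We claim that
\begin{equation}\label{eq:claim}
\E\sigma_k^{\chi_k}\lesssim\E\sqrt{\omega_{k-1}}.
\end{equation}
We always have $1-b_k\le2(1-\mu_{k-1})$. This handles the event $\chi_k=0$.

For the other event, condition on the first $k-1$ forms and their values, and let $(a_z)$ be the posterior. The next form is independent of $x$, and
\[
\E b_k^2=\sum_za_z^2,\qquad \E b_k^{3/2}\le\Big(\sum_za_z^2\Big)^{3/4}\le\sum_za_z^{3/2}.
\]
Let $\lambda$ be the total mass of the atoms below $1/2$. The contribution of $\chi_k=1$ is at most
\[
\lambda\sum_za_z^{3/2}\le\sum_{a_z<1/2}a_z^{3/2}+\sum_{a_z\ge1/2}a_z(1-a_z).
\]
This is at most the conditional mean of $\sqrt{\omega_{k-1}}$, which proves \eqref{eq:claim}.

Now $\sigma_k\le\sigma_k^{\chi_k}$ and $|h_k-\chi_k|\lesssim\sigma_k^{\chi_k}$. Also, $\chi_k$ changes at most once. Thus \eqref{eq:om} and \eqref{eq:claim} imply \eqref{eq:sum}.

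For \eqref{eq:hi}, use $1-\mu_{k-1}\le\rho_{k-1}$ and $\E[\rho_{k-1}|x]\le2^{\tau-k+1}$. For \eqref{eq:lo}, note that $\E b_k^2=\E\mu_{k-1}$. We have $\mu_{k-1}=2^{-\tau}/q$, where $q$ is the probability of the observed $k-1$ hash values. Finally, $\E[1/q]\le2^{k-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}

First consider any product law with entropy $H$, surprisal $\tau$ and softness at most $S$, where $S\ge1$. For each bit, choose $\chi$ with $\sigma^\chi=\sigma$. Applying Lemma~\ref{lem:tail} and \eqref{eq:psi} to all the bits gives
\begin{equation}\label{eq:tau}
\Pr(|\tau-H|\ge y)\le2e^{-\Omega(\min(y^2/S,\,y))}.
\end{equation}

In the base case, \eqref{eq:tau} and \eqref{eq:hi} with $y=K$ show that the posterior probability of each true interval differs negligibly from one. By Lemma~\ref{lem:est}, decoding fails with negligible probability. Each of the $O(K^3)$ intervals costs its entropy plus $O(K)$ bits.

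Now consider the recursive case. For a hash bit of a bin, define its \emph{ideal law} as its exact law given the coins and the earlier rows. For a hash bit of $x_{g,j}$, also condition on the preceding hash bits of $x_{g,j}$.

\subsubsection{Bins}
The mean softness of a bin is at most $4K$. By Lemma~\ref{lem:tail}, all bins have softness at most $5K$, except with negligible probability. The estimator therefore has negligible error on their hash bits.

Choose $\chi$ attaining the minimum in the definition of $v$. Apply Lemma~\ref{lem:tail} to the variables $\iota_i-\chi$. By \eqref{eq:psi} and \eqref{eq:par}, we may take $V\asymp W^2$. The surprisal $\tau_\ell$ of a bin has mean within $2$ of $\bar k$, so
\[
\Pr(|\tau_\ell-\bar k|\ge y)\lesssim e^{-\Omega(y/W)}.
\]
By \eqref{eq:hi}, \eqref{eq:lo} and Jensen's inequality, the ideal law of a hash bit in row $j$ satisfies
\begin{equation}\label{eq:row}
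\E\sigma^\chi\lesssim e^{-\Omega(|j|/W)},\qquad\chi=\mathbf 1[j<0].
\end{equation}
In particular, the directly sent bits have negligible bias. By \eqref{eq:hi}, decoding a bin from all its rows fails with negligible probability.

\subsubsection{Groups}
Condition on the partition into bins. Let $\sigma_{\ell,j}$ and $h_{\ell,j}$ be the ideal softness and entropy for bin $\ell$ in row $j$. Both are zero if the bin has no bit there. Averaging \eqref{eq:sum} over the delay gives
\begin{equation}\label{eq:delay}
\E\sigma_{\ell,j}\lesssim1/W,\qquad \E|h_{\ell,j}-h_{\ell,j-1}|\lesssim1/W.
\end{equation}

The bins are independent, and a group is a uniform subset of $m\asymp KW$ bins. Apply Lemma~\ref{lem:tail} with $V\asymp K$, and use $\Delta^2/K\ge\Lambda$. If $C_1$ is large enough, then except with negligible probability, for every group and central row,
\begin{gather}
\sum_{\ell\in g}\sigma_{\ell,j}\le C_1K/2,\label{eq:soft}\\
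|(H_{g,j}-\bar H_j)-(H_{g,j-1}-\bar H_{j-1})|\le\Delta.\label{eq:inc}
\end{gather}

By Hoeffding's inequality and Lemma~\ref{lem:est}, all $|c_j-\bar H_j|$ are at most $1$, except with negligible probability. We assume this from now on. Given the partition into bins, the simulations are independent of all other randomness.

Let $\tau_{g,j}$ be the surprisal of $x_{g,j}$ given the earlier rows. Apply Lemma~\ref{lem:tail} to $H_{g,j}$ with $V=2m$, and apply \eqref{eq:tau} with $S=m$. Together they give
\[
\Pr(|\tau_{g,j}-c_j|\ge y)\lesssim e^{-\Omega(y/M)}.
\]
Consequently, the ideal law of a bit in cell $(j,i)$ satisfies
\begin{equation}\label{eq:cell}
\E\sigma^\chi\lesssim e^{-\Omega(|i|/M)},\qquad\chi=\mathbf 1[i<0].
\end{equation}

\subsubsection{The schedule}
Consider Bob's computations for $x_{g,j}$ when he uses the true earlier rows. His product law is at negligible distance from the ideal one. Except with negligible probability, its softness is at most $C_1K$ by \eqref{eq:soft}, and $|\hat H-H_{g,j}|\le1$. Lemma~\ref{lem:est} then shows that his estimates have negligible error.

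Given earlier rows satisfying \eqref{eq:soft}, the event $|\tau_{g,j}-H_{g,j}|\ge\Delta$ has negligible probability, by \eqref{eq:tau}. Since $\Delta\ge\Lambda$, this has two consequences.
\begin{enumerate}
\item[(i)] By \eqref{eq:lo}, the hash bits of $x_{g,j}$ with index at most $H_{g,j}-2\Delta$ have negligible ideal bias.
\item[(ii)] By \eqref{eq:hi}, decoding from $\lceil\hat H\rceil+2\Delta$ hash bits fails with negligible probability. The same holds for $m+\Lambda$ hash bits, since they define an injective map except with probability $2^{-\Lambda}$.
\end{enumerate}
By a union bound and induction on $j$, all rows are decoded correctly except with negligible probability.

Fix a group and put $F_j=Dj+H_{g,j}-c_j$. By \eqref{eq:inc},
\[
F_j-F_{j-1}\ge D-\Delta-2=5\Delta-2>0.
\]
By induction, row $j$ is decoded no later than time $F_j+2\Delta+2$. Suppose that Bob treats hash bit $k$ of row $j$ as uniform because row $j-1$ is not yet decoded. Then
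\[
Dj+k-c_j\le F_{j-1}+2\Delta+2\le F_j-3\Delta+4.
\]
Thus $k\le H_{g,j}-2\Delta$, and (i) applies. We conclude that Bob's law for every bit of $Z$ differs negligibly from its ideal law.

\subsubsection{Comparing the two laws}
Except for a negligible set of coins, the hash maps of all the $x_{g,j}$ are injective. For such coins, list $Z$ row by row instead of by time. Different bins are independent given the earlier rows, so the ideal laws are exactly the successive conditional laws under $P$.

Let $q_z$ and $\hat q_z$ be the ideal probability and Bob's probability of the realized value of a bit $z$. Then $P(Z)=\prod_zq_z$ and $Q(Z)=\prod_z\hat q_z$. Since $\E_P[1/q_z]\le2$,
\begin{align*}
\tfrac12\|P-Q\|_1&=\E_P\Big(1-\prod_z\frac{\hat q_z}{q_z}\Big)_+\\
&\le\sum_z\E_P\sqrt{|\hat q_z-q_z|/q_z}\\
&\le\sum_z\sqrt{2\,\E_P|\hat q_z-q_z|}.
\end{align*}
The list $Z$ has at most $n^2$ bits, so this is negligible. Theorem~\ref{thm:acc} follows.

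\subsection{Proof of Theorem~\ref{thm:con}}\label{app:con}

We have $\Psi\le2n$ for every batch, and negligible changes in the probabilities change $\Psi$ negligibly. By Appendix~\ref{app:acc}, we may therefore compute under $P$ and with the ideal laws, at a negligible cost.

Write $v'$, $u'$ and $\Psi'$ for the parameters of a subcall. By \eqref{eq:par},
\begin{equation}\label{eq:Psi}
\Psi(p)\asymp(BW^2)^\gamma(K/W^2)^{1/4},\qquad B=GM^2.
\end{equation}
H\"older's inequality gives $\E\Psi'\le(\E v')^{\gamma-1/4}(\E u')^{1/4}$. There are three kinds of subcall.

\subsubsection{Outer rows}
By \eqref{eq:row}, row $j$ has $\E v'\lesssim Be^{-\Omega(|j|/W)}$. By \eqref{eq:delay} and $W\lesssim K$, it has $\E u'\lesssim B/W$. The sum over $|j|>RW$ is thus
\[
\E\sum\Psi'\lesssim B^\gamma W^{3/4}e^{-\Omega(R)}.
\]
Its ratio to \eqref{eq:Psi} is at most a constant times
\[
W^{2\eta}(W/K)^{1/4}e^{-\Omega(R)}\lesssim A^{1/5}e^{-\Omega(R)}.
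\]

\subsubsection{Unmerged cells}
Fix a central row. By \eqref{eq:cell}, its cell $i$ has $\E v'_i\lesssim Ge^{-\Omega(|i|/M)}$. Applying \eqref{eq:sum} to each $x_{g,j}$, given the earlier rows, yields
\[
\sum_i\E u'_i\lesssim G+GM/K\lesssim G.
\]
H\"older's inequality over $|i|>RM$ now gives
\begin{align*}
\sum_i\E\Psi'_i&\le\Big(\sum_i(\E v'_i)^{(4\gamma-1)/3}\Big)^{3/4}\Big(\sum_i\E u'_i\Big)^{1/4}\\
&\lesssim G^\gamma M^{3/4}e^{-\Omega(R)}.
\end{align*}
There are $2RW+1$ central rows. The ratio of their total to \eqref{eq:Psi} is at most a constant times
\[
R(WM)^{2\eta}\Big(\frac{W^2}{KM}\Big)^{1/4}e^{-\Omega(R)}\lesssim RA^{1/5}e^{-\Omega(R)}.
\]

\subsubsection{Merged cells}
The number of these batches is at most $2RWD+2RM+1\lesssim RWD$, since $M\lesssim K\lesssim WD$. Together they contain $O(R^2GWM)$ bits, which bounds $\sum v'$.

By \eqref{eq:sum}, their expected total softness is $O(RGW)$. Hence $\E\sum u'\lesssim R^2GW$. H\"older's inequality with weights $1-\gamma$, $\gamma-\frac14$ and $\frac14$ gives
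\[
\E\sum\Psi'\lesssim R^2(WD)^{1-\gamma}(GWM)^\gamma M^{-1/4}.
\]
Its ratio to \eqref{eq:Psi} is at most a constant times
\[
R^2(W^2DM)^\eta\Big(\frac{D^2W^2}{KM^3}\Big)^{1/4}.
\]
The middle factor is $O(K^{4\eta})=O(A^{1/5})$. By \eqref{eq:par},
\[
\frac{D^2W^2}{KM^3}\asymp\frac{D^2}{K^2}\sqrt{\frac WK}\lesssim\frac1A.
\]
The ratio is therefore $O(R^2A^{-1/20})$.

Adding the three contributions gives
\[
\E\sum\Psi'\lesssim\big(R^2A^{-1/20}+RA^{1/5}e^{-\Omega(R)}\big)\Psi(p).
\]
All constants here are absolute, and $R=\lceil\log^2A\rceil$. Hence the sum is at most $\Psi(p)/3$ once $A$ exceeds an absolute constant $A_0$. Since $\Psi(p)\ge1$, restoring the negligible terms leaves at most $\Psi(p)/2$. This proves Theorem~\ref{thm:con}.

\subsection{Proof of Theorem~\ref{thm:oneway}}\label{app:low}

Put $\theta=\sqrt{\beta\ln n/(\alpha n)}$. Obtain $Y'$ by deleting each bit of $Y$ independently with probability $\theta$. Then $(X,Y')$ follows the deletion model with survival probability $\alpha(1-\theta)$.

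The likelihood ratio of this deletion pattern to the original one has second moment
\[
(1+\alpha\theta^2/\beta)^n\le n.
\]
By Cauchy--Schwarz, the protocol run on $(X,Y')$ errs with probability at most $n^{-1/2}$. Alice's message has the same law in both models. By \eqref{eq:fano}, its expected length is at least
\begin{equation}\label{eq:low}
H(X|Y')-1-\sqrt n.
\end{equation}

Let $S$ be the set of retained indices of $Y$. Given $|Y|$, each index belongs to $S$ with probability $1-\theta$. Shearer's inequality gives
\[
H(Y_S\mid X,|Y|,S)\ge(1-\theta)H(Y\mid X,|Y|).
\]
Also, $H(Y_S\mid|Y|,S)=(1-\theta)\E|Y|$, and $(|Y|,S)$ is independent of $X$. Therefore
\[
I(X;Y')\le I(X;Y_S\mid|Y|,S)\le(1-\theta)I(X;Y).
\]
It follows that $H(X|Y')\ge H(X|Y)+\theta I(X;Y)$. By Lemma~\ref{lem:pos}, the last term is $\Omega(\sqrt{n\log n})$. Substituting into \eqref{eq:low} proves Theorem~\ref{thm:oneway}.

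\end{document}
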